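# Gradient Descent Trains Diffusion Transformers to Capture Spatial-Temporal Dependencies: Global Convergence with the Optimal Number of Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion transformers generate sequential data by learning dependencies across space and time. Existing theory for Gaussian process data constructs weights under which a transformer unrolls gradient descent, and then assumes that training reaches a global minimizer. It leaves open whether training succeeds and which algorithm it finds. We answer both questions for multi-layer, multi-head softmax networks with positional attention scores. For every centered Gaussian sequence, gradient descent with small weight decay converges from almost every initialization to relative error $\epsilon$, using $O(q\log(2\kappa)\log(2q\kappa/\epsilon))$ heads. Here $\kappa$ is the condition number, and $q$ equals $1$ for separable covariances and the squared frame dimension in general. In the high-accuracy limit this head count is worst-case optimal over all choices of weights, including its leading constant. For separable covariances, the trained network computes an alternating direction implicit iteration over time and space. We also prove sample complexity bounds for networks trained in polynomial time.

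## 1 Introduction

Diffusion models (Ho et al., 2020) generate data by repeatedly applying a learned denoiser. For video and other sequential data, the denoiser is usually a transformer (Peebles and Xie, 2023). Its attention heads must discover how the frames depend on one another, and the same heads must serve every noise level.

Fu et al. (2024) began the theory of this problem with Gaussian processes whose covariance is a product $\Gamma\otimes\Sigma$ of a temporal and a spatial factor. They constructed a transformer with $\tilde O(\kappa)$ blocks that computes the score by unrolling gradient descent, and bounded the error of the empirical risk minimizer. Their experiments showed that trained attention is dominated by positional information and resembles $\Gamma$.

The training objective is nonconvex, however, and a construction does not tell us what an optimizer will find. This raises two questions:

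> *Does gradient-based training capture spatial-temporal dependencies, and how large a network does it need?*
> *Which algorithm does the trained network compute?*

Our answers rest on one mechanism. Whatever the attention patterns are, the best value matrices depend on the noise level through a resolvent, and resolvents have low numerical rank. At a stationary point, some combination of heads is therefore almost unused. That combination can be turned toward any remaining error, which creates negative curvature unless the error is already small.

**Contributions**

- We show that every approximate second-order stationary point has error exponentially small in the number of heads (Theorem 1). This holds at every depth and needs no stationarity, separability or decay of correlations. Global convergence of gradient descent follows (Corollary 1).
- We prove a lower bound with the same exponential rate for all choices of weights (Theorem 2). In the worst case, training needs asymptotically no more heads than representation.
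- We identify the learned algorithm for separable covariances (Theorem 3). We also show that an arbitrary nonlinear network, trained in parallel with the positional heads, is switched off (Theorem 4).
- We give total variation guarantees for every approximate second-order stationary point of the empirical objective (Theorem 5). At fixed depth, such a point is found in polynomial time.

**Related Works** Ye and Chen (2025) extend the unrolling approach to imputation, again for a global minimizer. The closest training result is that of Li, Min and Vidal (2026). They analyze a one-layer, single-head diffusion transformer on the population loss, with tokens drawn conditionally independently from a Gaussian mixture. Wang and Pehlevan (2025) study the training dynamics of linear denoisers. Outside diffusion models, convergence results for softmax attention cover positional attention in classification (Jelassi et al., 2022), teacher models (Zhang et al., 2026), regression with preconditioning (Goel et al., 2026), and, conditionally, the limit of infinitely many heads (Petit et al., 2026). We know of no earlier training guarantee for softmax diffusion transformers on Gaussian processes.

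Several of our tools are borrowed. The principle that an unused factor certifies optimality comes from Burer and Monteiro (2005) and Haeffele and Vidal (2017). General guarantees for factorized problems overparameterize the rank by a factor of order $\kappa^2$ (Zhang, 2022), which we avoid. The low numerical rank of resolvents goes back to Zolotarev, and we use the bounds of Beckermann and Townsend (2017). The links among optimal low-rank solutions of matrix equations, rational Krylov spaces and alternating direction iterations are known in model reduction (Flagg and Gugercin, 2012; Benner and Breiten, 2014). Theorem 4 is in the spirit of Shamir (2018).

**Notation** We write $\|\cdot\|_2$ for Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The $M$-th singular value of a matrix is $\varsigma_M$, which is zero if the rank is below $M$. The symbol $H\otimes V$ denotes the map $Y\mapsto HYV$. The relation $\lesssim$ hides absolute constants.

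## 2 Gaussian Process Data and Diffusion Transformer Training

**Gaussian Process Data** A sample is a centered Gaussian matrix $X\in\mathbb R^{N\times d}$ whose rows are frames. Its covariance $C$ is a positive semidefinite operator on $\mathbb R^{N\times d}$. We call $C$ *separable* if $C=\Gamma\otimes\Sigma$ with $\Gamma,\Sigma\succeq0$. We set $q=1$ in that case and $q=d^2$ otherwise.

**Denoising Loss** Fix signal-to-noise ratios $\rho_1,\dots,\rho_K>0$ and weights $w_k>0$. Let $\sigma_k^2=1/(1+\rho_k)$, $\alpha_k^2=1-\sigma_k^2$, and $Y_k=\alpha_kX+\sigma_kZ$ with $Z$ standard Gaussian. The loss of a denoiser $f$ and its minimizer are
$$
\mathcal R(f)=\frac12\sum_kw_k\,\mathbb E\|f(Y_k,k)-X\|_{\rm F}^2,\qquad f^\star(Y,k)=\alpha_k^{-1}C(C+\rho_k^{-1}I)^{-1}Y .
$$
The score estimate is $(\alpha_kf-Y)/\sigma_k^2$. For $w_k=\rho_{k+1}-\rho_k$, the loss is a Riemann sum of the usual score matching loss.

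Define $\langle f,g\rangle_{\mathcal L}=\sum_kw_k\mathbb E\langle f(Y_k,k),g(Y_k,k)\rangle$. The excess loss is $\mathcal E=\frac12\|f-f^\star\|_{\mathcal L}^2$, and $\mathcal E_0=\frac12\|f^\star\|_{\mathcal L}^2$ is its value at $f=0$. With $\rho_{\max}=\max_k\rho_k$, the condition number at the smallest noise level is
$$
\kappa=\frac{1+\rho_{\max}\lambda_{\max}(C)}{1+\rho_{\max}\lambda_{\min}(C)} .
$$

**Transformer Architecture** As in the construction of Fu et al. (2024), attention scores depend on positions only. Head $m$ has a trainable score matrix $B_m$ in a space $\mathcal A$ of dimension $p$. We allow two choices:

- *Absolute positions:* $\mathcal A=\mathbb R^{N\times N}$ and $p=N^2$. Here $B_m$ is the merged query-key matrix for one-hot position embeddings.
- *Relative positions:* $\mathcal A$ consists of the circulant matrices and $p=N$. Here we assume that the law of $X$ is invariant under cyclic shifts of the frames.

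In both cases $C$ belongs to the algebra $\mathcal A\otimes\mathbb R^{d\times d}$. We use softmax with a sink (Xiao et al., 2024), centered at uniform attention (Noci et al., 2023):
$$
A(B)_{ii'}=\frac{\exp(B_{ii'})}{1+\sum_{i''}\exp(B_{ii''})}-\frac1{N+1}.
$$
The $M$ heads are divided arbitrarily into nonempty layers $I_1,\dots,I_L$. Each head writes to the residual stream and, through a skip connection as in Kong et al. (2021), to the output. Starting from $Y^{(0)}=Y$,
$$
Y^{(l)}=Y^{(l-1)}+\frac1{4|I_l|}\sum_{m\in I_l}A(B_m)Y^{(l-1)},\qquad
f_\theta(Y,k)=\sum_{l=1}^L\sum_{m\in I_l}A(B_m)Y^{(l-1)}V_{m,k}. \tag{1}
$$
The scores are shared by all noise levels, while the value matrices $V_{m,k}\in\mathbb R^{d\times d}$ depend on the level.

**Training** All parameters $\theta=(B_m,V_{m,k})$ are trained jointly with weight decay $\eta\in(0,1]$:
$$
\min_\theta\ \mathcal R(f_\theta)+\frac\eta2\|\theta\|_2^2. \tag{2}
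$$
A point is *$\zeta$-stationary* for a function if the gradient has norm at most $\zeta$ and the Hessian is $\succeq-\zeta I$.

Let $\Upsilon$ be the largest of $2,N,d,K,M,\|C\|_2$ and all $w_k^{\pm1},\rho_k^{\pm1}$. We write $\mathsf P$ for a factor $\Upsilon^{c(L)}$, where $c(L)$ depends only on the depth and may change between occurrences. In particular, $\mathsf P$ does not depend on $\eta$.

## 3 Represent the Denoiser as a Matrix of Low Numerical Rank

### 3.1 Attention Heads Factorize a Matrix

Write $Y^{(l)}=\Pi_lY$ and $H_m=A(B_m)\Pi_{l-1}\in\mathcal A$ for $m\in I_l$. At level $k$ the network applies $D_k=\sum_mH_m\otimes V_{m,k}$. Regard $H_m$ as a vector in $\mathcal A$ and $v_m=(V_{m,k})_k$ as a vector in $\mathcal V=(\mathbb R^{d\times d})^K$. The whole family $(D_k)$ is then encoded by one matrix
$$
W=\mathbf H\mathbf V^\top,\qquad \mathbf H=[H_1,\dots,H_M],\quad \mathbf V=[v_1,\dots,v_M].
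$$
We identify such matrices with the denoisers they encode, and let $W^\star$ encode $f^\star$. Thus $\operatorname{rank}W\le M$ and
$$
\|W\|_{\mathcal L}^2=\sum_kw_k\operatorname{tr}\big(D_k(\alpha_k^2C+\sigma_k^2I)D_k^\top\big). \tag{3}
$$

### 3.2 Optimal Value Matrices Make Some Head Redundant

For an integer $j\ge1$, put
$$
\epsilon_j=4\exp\big(-\pi^2j/\log(16\kappa)\big).
$$
For a subspace $\mathcal U\subseteq\mathcal A$, let $W_{\mathcal U}$ minimize $\|W-W^\star\|_{\mathcal L}$ among matrices with columns in $\mathcal U$. It is the best denoiser available when the heads span $\mathcal U$.

**Lemma 1 (Redundancy).** *For every subspace $\mathcal U$, there is a matrix $W'$ of rank at most $qj$ with $\|W_{\mathcal U}-W'\|_{\mathcal L}\le\epsilon_j\|W^\star\|_{\mathcal L}$.*

The proof is in Appendix A.1. The case $\mathcal U=\mathcal A$ is an approximation theorem for $f^\star$. For training, the point is that the same bound holds for arbitrary heads, including poorly trained ones.

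### 3.3 Weight Decay Keeps Softmax from Saturating

A redundant head helps only if its attention pattern can move, and a saturated softmax barely moves. The direct bound from weight decay allows scores of order $\eta^{-1/2}$, and hence exponentially small derivatives. The next lemma gives a bound that is independent of $\eta$.

**Lemma 2 (No Saturation).** *Let the $v_m$ range over a subspace of $\mathcal V$. Let $F$ be a quadratic function of $W$ with Hessian eigenvalues in $[1/\mathsf P,\mathsf P]$ and $\|\nabla F(0)\|_{\rm F}\le\mathsf P$. If $\theta$ is $\eta$-stationary for $F+\frac\eta2\|\theta\|_2^2$, then $\|\theta\|_2\le\mathsf P$, and $(\mathbf H,\mathbf V)$ is $\mathsf P\eta$-stationary for the function $\ell(\mathbf H,\mathbf V)=F(\mathbf H\mathbf V^\top)$ of free factors.*

The proof is in Appendix A.2.

## 4 Optimization Theory of Diffusion Transformers

**Theorem 1 (Every Second-Order Stationary Point Is Accurate).** *Let $M>qj$. For every covariance $C$ and every depth $L$, each $\eta$-stationary point of (2) satisfies*
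$$
\mathcal E\ \lesssim\ \kappa^2M\exp\Big(-\frac{2\pi^2j}{\log(16\kappa)}\Big)\mathcal E_0+\mathsf P\eta .
$$

**Corollary 1 (Global Convergence).** *Let $M>qj$ and $R\ge1$. There is $\beta={\rm poly}(\mathsf P,R,1/\eta)$ such that the following hold for initializations with $\|\theta_0\|_2\le R$.*

1. *For each step size at most $1/(2\beta)$ and Lebesgue-almost every $\theta_0$, gradient descent on (2) converges, and its limit satisfies the bound of Theorem 1.*
2. *From every $\theta_0$, gradient descent with negative-curvature steps reaches an $\eta$-stationary point in ${\rm poly}(\mathsf P,R,1/\eta)$ iterations.*

The proofs are in Appendices B.1 and B.2. The exponential rate cannot be improved, even by setting the weights by hand.

**Theorem 2 (Lower Bound on the Number of Heads).** *Fix $d,j\ge1$, $q\in\{1,d^2\}$ and $\kappa_0>1$. There are a sequence length, a noise schedule and a covariance, separable if $q=1$, such that $\kappa\le\kappa_0+1$ and every network (1) with $M<q(j+1)$ heads has*
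$$
\mathcal E\ \ge\ \frac{1}{4q\kappa_0(j+1)^4}\exp\Big(-\frac{2\pi^2j}{\log\kappa_0}\Big)\mathcal E_0 .
$$

The proof is in Appendix B.3.

**How Dependencies Affect Training** Let $\kappa\to\infty$ and $\log(1/\epsilon)/\log(q\kappa)\to\infty$. By Theorems 1 and 2, the worst-case number of heads needed for $\mathcal E\le\epsilon\mathcal E_0$ is
$$
(1+o(1))\,\frac{q\log\kappa\,\log(1/\epsilon)}{2\pi^2},
$$
both for the best weights and for the weights that gradient descent finds with small enough $\eta$. Long memory enters only through $\log\kappa$. Entangling space with time costs a factor $d^2$.

**What Is Learned in Self-Attention** Let $C=\Gamma\otimes\Sigma$ with $\Sigma\succ0$, and put $S_k=(\rho_k\Sigma)^{-1}$. The optimal output $\hat X=f^\star(Y,k)$ solves $\Gamma\hat X+\hat XS_k=\Gamma Y/\alpha_k$. The alternating direction implicit (ADI) iteration of Peaceman and Rachford (1955) treats this equation by alternating a temporal and a spatial solve. Starting at $\hat X_0=0$, it computes
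$$
\begin{aligned}
(\Gamma+\tau_mI)\hat X_{m-1/2}&=\hat X_{m-1}(\tau_mI-S_k)+\Gamma Y/\alpha_k,\\
\hat X_m(S_k+a_mI)&=(a_mI-\Gamma)\hat X_{m-1/2}+\Gamma Y/\alpha_k .
\end{aligned}\tag{4}
$$

**Theorem 3 (Training Finds ADI).** *In this setting, the $\eta$-stationary points of (2) stay bounded as $\eta\to0$. At every limit point $\theta$, either $\mathcal E=0$, or there are $\tau_1,\dots,\tau_M>0$ and $a_1,\dots,a_M\ge0$ such that*
$$
\operatorname{span}\{H_m\}_m=\operatorname{span}\{\Gamma(\Gamma+\tau_mI)^{-1}\}_m\qquad\text{and}\qquad f_\theta(Y,k)=\hat X_M\ \text{ for all }Y,k .
$$

The proof is in Appendix B.4. The heads thus span a bank of temporal Wiener filters whose noise levels $\tau_m$ are chosen by training.

The architecture can also unroll gradient descent. With one head per layer and each $A(B_m)$ a small multiple of $\Gamma$, the heads span $\Gamma,\dots,\Gamma^M$. The network can then output $-\alpha_kC$ applied to the $M$-th gradient descent iterate for the score. Training does not select this solution. If $\Gamma$ has at least $2M$ distinct positive eigenvalues, this span meets the span in Theorem 3 only at zero. The reason is that a nonzero polynomial of degree below $M$ agrees with a combination of the functions $1/(\lambda+\tau_m)$ at fewer than $2M$ points.

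The kernel itself appears at the start of training. At $\theta=0$, the quadratic term of $\mathcal R(f_\theta)$ is
$$
-\sum_m\langle B_m,J(0)\Gamma\rangle\sum_kw_k\alpha_k\langle V_{m,k},\Sigma\rangle,
$$
where $J$ is the Jacobian of $A$. Every unstable direction therefore has scores proportional to $\Gamma$, up to a constant in each row, and values proportional to $\Sigma$. This is consistent with the heat maps of Fu et al. (2024).

**Adding a Nonlinear Transformer** We now train an arbitrary network alongside the positional heads. Let $f=f_\theta+\Psi(Y,k)O$, where $\Psi$ is any bounded network and $O$ is its output matrix. For example, $\Psi$ may be a deep transformer with content-dependent attention, feedforward layers and a final normalization. We add $\frac{\eta'}2\|O\|_{\rm F}^2$ to the objective, with $\eta\le\eta'\le1$. In this variant the values use a fixed time embedding: $(V_{m,k})_k$ is restricted to the form $(\sum_{i\le j}\phi_i(k)V_i)_k$.

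**Theorem 4 (The Nonlinear Branch Is Switched Off).** *Given $\bar\lambda$, define $\epsilon_j$ with $1+\rho_{\max}\bar\lambda$ in place of $\kappa$. Enlarge $\Upsilon$ to exceed $1/\eta'$ and $\sup\|\Psi\|_{\rm F}$. There is an embedding $\phi_1,\dots,\phi_j$, depending only on $\bar\lambda$ and the schedule, with the following property. If $\|C\|_2\le\bar\lambda$ and $M>d^2j$, then every point that is $\eta$-stationary in $(\theta,O)$ satisfies*
$$
\mathcal E+\eta'\|O\|_{\rm F}^2\le\epsilon_j^2\,\mathcal E_0+\mathsf P\sqrt\eta ,
$$
*whatever the weights of $\Psi$ are.*

The proof is in Appendix B.5. The theorem applies in particular when $\Psi$ is trained jointly. For any fixed $\eta'>0$, its contribution vanishes as $j$ grows and $\eta$ decreases.

## 5 Sample Complexity of the Trained Diffusion Transformer

We observe $n\ge2$ independent sequences and normalize $\operatorname{tr}C\le Nd$. The empirical objective replaces the expectation over $X$ in (2) by the sample average. For an early-stopping level $t_0\in(0,1]$, set
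$$
T=\log(n^2Nd/t_0),\qquad K=\lceil4nNdT^2\rceil,\qquad j=\lceil2T^2\rceil .
$$
Let $\rho_1=1/(n^2Nd),\dots,\rho_{K+1}=1/t_0$ be a geometric sequence, and let $w_k=\rho_{k+1}-\rho_k$.

We use the ancestral sampler. It draws $U_1\sim\mathsf N(0,\rho_1I)$ and, with independent standard Gaussians $Z_k$, iterates
$$
U_{k+1}=U_k+w_kf_\theta(\sigma_k^2U_k/\alpha_k,k)+\sqrt{w_k}\,Z_k .
$$
Let $\hat P$ be the law of $t_0U_{K+1}$. The target $\tilde P=\mathsf N(0,C+t_0I)$ is within $\sqrt{t_0Nd}$ of the data law in $W_2$.

**Theorem 5 (Sample Complexity after Training).** *There are a constant $c(L)$ and an absolute constant $c_0$ such that the following hold. Let $\eta\le e^{-c(L)T}$, and let $\theta$ be any measurably chosen $\eta$-stationary point of the empirical objective.*

1. *For every $C$, if $M=d^2j+1$, then $\ \mathbb E\,{\rm TV}(\tilde P,\hat P)\lesssim\sqrt{pd^2/n}$.*
2. *If $C$ is separable, $M=j+1$ and $n\ge c_0\kappa^2T^2(Nd+T)$, then $\ \mathbb E\,{\rm TV}(\tilde P,\hat P)\lesssim\kappa T^3\sqrt{(p+d^2)/n}$.*

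The proof is in Appendix C. For $\eta=e^{-c(L)T}$ and fixed $L$, the second method of Corollary 1 finds such a point in time polynomial in $n,N,d,1/t_0$, with probability at least $1-1/n$.

The first bound has no condition number and no logarithm. With absolute positions it equals $Nd/\sqrt n$, the minimax rate for Gaussians in dimension $Nd$ (Devroye et al., 2020). The second bound shows that a network with few heads exploits separability, although the sample covariance is not separable.

For comparison, Fu et al. (2024) obtain $\tilde O(\kappa\sqrt{Nd^3/n})$ for a global minimizer and rapidly decaying Toeplitz kernels. For cyclically stationary data, our bounds are $O(\sqrt{Nd^2/n})$ and $\tilde O(\kappa\sqrt{(N+d^2)/n})$. Non-cyclic Toeplitz kernels fall under $p=N^2$.

## 6 Conclusion and Discussion

For Gaussian sequences, gradient descent trains positional softmax attention to an exponentially accurate denoiser with an asymptotically optimal number of heads. In the separable case it finds an ADI iteration, which explains why the size depends only logarithmically on the condition number.

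The results have clear limits. The network (1) is linear in its input, uses a centered softmax with a sink, and stores a full table of scores per head. Theorem 2 concerns this architecture, and Theorem 4 admits nonlinear components only in a parallel branch. The degree of the polynomial running time grows with the depth, and for plain gradient descent we prove convergence without a rate. It remains open whether a similar redundancy governs training on data that require content-dependent attention.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

**Lemma 3.** *Let $[\lambda_-,\lambda_+]\subset[0,\infty)$ and $[s_-,s_+]\subset(0,\infty)$ satisfy $(\lambda_++s_-)/(\lambda_-+s_-)\le\kappa$. There are real functions $\varphi_i,\psi_i$ such that, on the product of these intervals,*
$$
\Big|1-(\lambda+s)\sum_{i=1}^j\varphi_i(\lambda)\psi_i(s)\Big|\le\epsilon_j .
$$

*Proof.* If either interval is a point, one term is exact. Otherwise we use the following result of Beckermann and Townsend (2017, Corollary 3.2, Theorem 3.3 and the proof of Corollary 4.2). For disjoint real intervals $E_1,E_2$ with cross-ratio $\gamma$, there are real polynomials $\chi_1,\chi_2$ of degree at most $j$ such that $r=\chi_1/\chi_2$ satisfies
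$$
\sup_{E_1}|r|\big/\inf_{E_2}|r|\le4\exp(-\pi^2j/\log(16\gamma)).
$$
For $E_1=[\lambda_-,\lambda_+]$ and $E_2=[-s_+,-s_-]$,
$$
\gamma=\frac{(\lambda_++s_-)(\lambda_-+s_+)}{(\lambda_-+s_-)(\lambda_++s_+)}\le\kappa .
$$
The polynomial $\chi_2(\lambda)\chi_1(-s)-\chi_1(\lambda)\chi_2(-s)$ is divisible by $\lambda+s$, and the quotient has degree below $j$ in $\lambda$. Hence $(1-r(\lambda)/r(-s))/(\lambda+s)$ is a sum of $j$ products $\varphi_i(\lambda)\psi_i(s)$. ∎

*Proof of Lemma 1.* The columns of $W$ lie in $\mathcal U$ exactly when every $D_k$ lies in $\mathcal Z=\mathcal U\otimes\mathbb R^{d\times d}$. Let $P_{\mathcal Z}$ be the Frobenius projection onto $\mathcal Z$. Put $g=P_{\mathcal Z}C$, $\mathcal TD=P_{\mathcal Z}(DC)$ and $s_k=1/\rho_k$. The operator $\mathcal T$ is self-adjoint on $\mathcal Z$, with spectrum in $[\lambda_{\min}(C),\lambda_{\max}(C)]$. Up to a constant, twice the loss at level $k$ is
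$$
w_k\alpha_k^2\langle D,(\mathcal T+s_k)D\rangle-2w_k\alpha_k\langle D,g\rangle .
$$
So $W_{\mathcal U}$ is given by $D_k=\alpha_k^{-1}(\mathcal T+s_k)^{-1}g$. Using Lemma 3, define $W'$ by
$$
D_k'=\alpha_k^{-1}\sum_{i\le j}\psi_i(s_k)\,\varphi_i(\mathcal T)g. \tag{5}
$$
Each $\varphi_i(\mathcal T)g$ is a sum of $d^2$ terms $H\otimes V$ that do not depend on $k$. Hence $\operatorname{rank}W'\le d^2j$. Moreover $D_k-D_k'=e_k(\mathcal T)D_k$ for a function with $|e_k|\le\epsilon_j$, and $e_k(\mathcal T)$ commutes with $\mathcal T+s_k$. Therefore
$$
\|W_{\mathcal U}-W'\|_{\mathcal L}\le\epsilon_j\|W_{\mathcal U}\|_{\mathcal L}\le\epsilon_j\|W^\star\|_{\mathcal L}.
$$

If $C=\Gamma\otimes\Sigma$, then $g=(P_{\mathcal U}\Gamma)\otimes\Sigma$, and $\mathcal T$ is the tensor product of $\mathcal T_1H=P_{\mathcal U}(H\Gamma)$ and $\mathcal T_2V=\Sigma V$. Let $\lambda$ and $\mu$ range over their eigenvalues. Only $\mu>0$ contributes to $g$. We now approximate
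$$
\frac1{\lambda\mu+s_k}=\frac{\mu^{-1}}{\lambda+s_k/\mu}\qquad\text{by}\qquad\sum_{i\le j}\varphi_i(\lambda)\,\mu^{-1}\psi_i(s_k/\mu).
$$
Lemma 3 applies with the extreme eigenvalues of $\Gamma$ as $\lambda_\pm$ and $s_-=1/(\rho_{\max}\|\Sigma\|_2)$, because $\lambda_-\|\Sigma\|_2\ge\lambda_{\min}(C)$. The error bound is unchanged. The columns of the resulting $W'$ lie in the span of the $j$ vectors $\varphi_i(\mathcal T_1)P_{\mathcal U}\Gamma$. ∎

### A.2 Proof of Lemma 2

The Jacobian $J(B)$ of $A$ acts separately on each row and is symmetric positive definite. It preserves $\mathcal A$ when $B\in\mathcal A$.

**Lemma 4.** *If $\|J(B)R-B\|_{\rm F}\le1$, then $\|R\|_{\rm F}+\|J(B)^{-1}\|_2\lesssim N^4(1+|\langle R,A(B)\rangle|)$.*

*Proof.* Let $z,r,a$ be corresponding rows of $B,R,A(B)$. Put $\pi_0=1/(1+\sum_ie^{z_i})$ and $\pi_i=\pi_0e^{z_i}$. On this row $J=\operatorname{diag}(\pi)-\pi\pi^\top$, so
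$$
J^{-1}=\operatorname{diag}(1/\pi_i)+\mathbf 1\mathbf 1^\top/\pi_0,\qquad (J^{-1}a)_i=\frac{1-e^{-z_i}}{(N+1)\pi_0}. \tag{6}
$$
Write $Jr=z+y$ with $\|y\|_2\le1$. Then
$$
\langle r,a\rangle=\frac{\sum_ig_i}{(N+1)\pi_0},\qquad g_i=(z_i+y_i)(1-e^{-z_i}).
$$
Let $\omega(x)=(1+|x|)\max(1,e^{-x})$ and $\Theta=\max_i\omega(z_i)/\pi_0$. By (6), each $|r_i|$ and $\|J^{-1}\|_2$ are at most $(N+1)\Theta$.

A term $g_i$ is negative only if $y_iz_i<0$ and $|z_i|<|y_i|$. In that case $|g_i|\le2|z_i|(|y_i|-|z_i|)\le y_i^2/2$. So the negative terms sum to at least $-1/2$. We distinguish two cases.

- *Some $|z_i|>3$.* Among such indices choose $i$ with the largest $\omega(z_i)$. Then $\omega(z_i)>4$ and $g_i\ge\frac12(1-e^{-3})\omega(z_i)$, so the sum of all terms is at least $\omega(z_i)/3$. Since $\omega\le4e^3$ on $[-3,3]$, we get $\Theta\le3e^3(N+1)\langle r,a\rangle$.
- *All $|z_i|\le3$.* Then $1/\pi_0\le e^3(N+1)$. Hence $\Theta\le4e^6(N+1)$ and $\langle r,a\rangle\ge-e^3/2$.

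In both cases $\Theta\le3e^3(N+1)(\langle r,a\rangle+2e^3)$. Summing over the rows proves the lemma. ∎

*Proof of Lemma 2.* Write $A_m=A(B_m)$ and $G=\nabla F(W)$. Rows of $A_m$ have $\ell_1$ norm below $2$. Each residual update is thus $I$ plus a matrix of $\ell_\infty$ operator norm at most $1/2$, which gives $\|\Pi_l^{\pm1}\|_2\le\mathsf P$. The map $(B_m)\mapsto\mathbf H$ and its first three derivatives are bounded by $\mathsf P$.

*Step 1: the value matrices.* Stationarity in $\mathbf V$ gives $G^\top\mathbf H=-\eta(\mathbf V+\mathbf E)$ with $\|\mathbf E\|_{\rm F}\le1$. Hence $\langle G,W\rangle=-\eta\langle\mathbf V+\mathbf E,\mathbf V\rangle\le1/4$. By the assumptions on $F$, this forces $\|W\|_{\rm F}\le\mathsf P$. Define $\mathbf Q=-G\mathbf V/\eta$, with columns $Q_m\in\mathcal A$, and $x=1+\|\mathbf V\|_2$. Then
$$
\mathbf H^\top\mathbf Q=(\mathbf V+\mathbf E)^\top\mathbf V,\qquad\text{so}\qquad|\langle H_m,Q_m\rangle|\le x^2. \tag{7}
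$$

*Step 2: the scores.* For $m\in I_l$, the gradient of $F$ with respect to $A_m$ is $-\eta R_m$, where $R_m=Q_m\Pi_{l-1}^\top+R_m'$. Here $R_m'$ is a linear function, of norm at most $\mathsf P$, of the $Q_{m'}$ in later layers. Stationarity in $B_m$ gives $\|J(B_m)R_m-B_m\|_{\rm F}\le1$. Also
$$
\langle R_m,A_m\rangle=\langle Q_m,H_m\rangle+\langle R_m',A_m\rangle .
$$
Suppose $\|Q_{m'}\|_{\rm F}\le\mathsf Px^2$ in all later layers, which is vacuous for $l=L$. Then (7) and Lemma 4 bound $\|R_m\|_{\rm F}$ and $\|J(B_m)^{-1}\|_2$ by $\mathsf Px^2$. The same bound follows for $Q_m=(R_m-R_m')\Pi_{l-1}^{-\top}$. By backward induction over the $L$ layers, these bounds hold for all $m$.

*Step 3: closing the estimate.* Multiplying (7) by $\mathbf V$ gives $\mathbf V\mathbf V^\top\mathbf V=W^\top\mathbf Q-\mathbf V\mathbf E^\top\mathbf V$. Thus $(x-1)^3\le\mathsf Px^2$, and so $x\le\mathsf P$. It follows that $\|J(B_m)^{-1}\|_2\le\mathsf P$. By (6), all softmax probabilities, including that of the sink, are at least $1/\mathsf P$. This bounds the scores, so $\|\theta\|_2\le\mathsf P$. It also follows that $\nabla\ell=-\eta(\mathbf Q,\mathbf V+\mathbf E)$ has norm at most $\mathsf P\eta$.

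*Step 4: the Hessian.* Let $\mathcal H(\theta)=(\mathbf H,\mathbf V)$. Its derivative is block triangular by layers, with diagonal blocks $\dot B\mapsto(J(B_m)\dot B)\Pi_{l-1}$ and the identity on $\mathbf V$. Hence $\|(D\mathcal H)^{-1}\|_2\le\mathsf P$. For every direction $\dot\theta$, stationarity gives
$$
\nabla^2\ell[D\mathcal H\dot\theta]+\langle\nabla\ell,D^2\mathcal H[\dot\theta]\rangle+\eta\|\dot\theta\|_2^2\ge-\eta\|\dot\theta\|_2^2 .
$$
The middle term is at most $\mathsf P\eta\|\dot\theta\|_2^2$. Therefore $\nabla^2\ell\succeq-\mathsf P\eta I$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

After applying Lemma 2, we multiply the $k$-th block of each $v_m$ by $(w_k(\alpha_k^2\lambda_{\min}(C)+\sigma_k^2))^{1/2}$. This change of coordinates preserves ranks and column spaces, and alters the bounds of Lemma 2 by a factor $\mathsf P$. By (3), in the new coordinates
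$$
\|W\|_{\rm F}\le\|W\|_{\mathcal L}\le\sqrt\kappa\,\|W\|_{\rm F}. \tag{8}
$$

**Lemma 5.** *Let $F$ be quadratic with $\nabla^2F\preceq2\kappa I$. Let $(\mathbf H,\mathbf V)$ have norm at most $\mathsf P$ and be $\zeta$-stationary for $\ell$, with $0<\zeta\le\mathsf P$. Put $G=\nabla F(W)$ and $\mathcal U=\operatorname{span}\{H_m\}$.*

- *(a) If $\min(\varsigma_M(\mathbf H),\varsigma_M(\mathbf V))\le\sqrt\zeta$, then $\|G\|_2\le\mathsf P\sqrt\zeta$.*
- *(b) Otherwise $\|P_{\mathcal U}G\|_{\rm F}\le\sqrt\zeta$ and $\|G\|_2\le5\kappa\,\varsigma_M(W)$.*

*Proof.* Let $x,y$ be top singular vectors of $G$. For $c,c'\in\mathbb R^M$ with $\langle c,c'\rangle=1$, test the Hessian on $\dot{\mathbf H}=xc^\top$ and $\dot{\mathbf V}=-yc'^\top$. This gives
$$
2\|G\|_2\le2\kappa\big(\|\mathbf Vc\|_2+\|\mathbf Hc'\|_2\big)^2+\zeta\big(\|c\|_2^2+\|c'\|_2^2\big). \tag{9}
$$
For (a), suppose $\|\mathbf He\|_2\le\sqrt\zeta$ for a unit vector $e$, and take $c=\zeta^{1/4}e$ and $c'=\zeta^{-1/4}e$. The case of $\mathbf V$ is symmetric.

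For (b), the first claim follows from $\|\mathbf H^\top G\|_{\rm F}\le\zeta$. Let $(\varsigma,x_M,y_M)$ be the $M$-th singular triple of $W$. Take $c=\mathbf H^\top x_M/\sqrt\varsigma$ and $c'=\mathbf V^\top y_M/\sqrt\varsigma$. Then $\langle c,c'\rangle=1$ and $\|\mathbf Vc\|_2=\|\mathbf Hc'\|_2=\sqrt\varsigma$. Hence $\|c\|_2^2,\|c'\|_2^2\le\varsigma/\zeta$, and (9) gives $2\|G\|_2\le8\kappa\varsigma+2\varsigma$. ∎

We prove a robust form of Theorem 1 that also covers the empirical loss. Let $\mathcal L$ denote the Hessian of $\frac12\|\cdot\|_{\mathcal L}^2$.

**Proposition 1.** *Let $M>qj$, $\delta\le1/(52\kappa\sqrt M)$ and $\xi\le1$. Let $F$ be quadratic with $(1-\delta)\mathcal L\preceq\nabla^2F\preceq(1+\delta)\mathcal L$ and*
$$
|\langle\nabla F(W^\star),\Delta\rangle|\le\xi\sqrt{\operatorname{rank}\Delta}\;\|\Delta\|_{\mathcal L}\quad\text{for all }\Delta .
$$
*Then every $\eta$-stationary point of $F+\frac\eta2\|\theta\|_2^2$ satisfies*
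$$
\|W-W^\star\|_{\mathcal L}\lesssim\kappa\sqrt M\big(\epsilon_j\|W^\star\|_{\mathcal L}+\sqrt M\xi\big)+\mathsf P\sqrt\eta .
$$

*Proof.* Lemmas 2 and 5 apply with $\zeta=\mathsf P\eta$. Put
$$
e=\|W-W^\star\|_{\mathcal L},\qquad b=\epsilon_j\|W^\star\|_{\mathcal L},\qquad \nu=\sqrt M\xi+\delta e .
$$
Let $G=\nabla F(W)$, and let $G_0=\mathcal L(W-W^\star)$ be the population gradient. By assumption,
$$
|\langle G-G_0,\Delta\rangle|\le\nu\|\Delta\|_{\mathcal L}\quad\text{whenever }\operatorname{rank}\Delta\le M. \tag{10}
$$
In particular, $\|G-G_0\|_2\le\sqrt\kappa\,\nu$ by (8).

*Some head is redundant.* In case (b) of Lemma 5, let $\Delta=W-W_{\mathcal U}$. Its columns lie in $\mathcal U$. Optimality of $W_{\mathcal U}$, together with (8) and (10), gives
$$
\|\Delta\|_{\mathcal L}^2=\langle G_0,\Delta\rangle\le(\sqrt\zeta+\nu)\|\Delta\|_{\mathcal L}.
$$
By Lemma 1, $W_{\mathcal U}$ is within $b$ of a matrix of rank below $M$. Hence $\varsigma_M(W)\le b+\nu+\sqrt\zeta$. In both cases of Lemma 5 we conclude that
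$$
\|G_0\|_2\le5\kappa b+6\kappa\nu+\mathsf P\sqrt\eta. \tag{11}
$$

*A small gradient gives a small error.* Lemma 1 with $\mathcal U=\mathcal A$ provides $W'$ of rank below $M$ with $\|W'-W^\star\|_{\mathcal L}\le b$. Therefore
$$
e^2=\langle G_0,W-W'\rangle+\langle G_0,W'-W^\star\rangle\le\sqrt{2M}\,\|G_0\|_2\,(e+b)+eb .
$$
So either $e\le2b$ or $e\le3\sqrt{2M}\|G_0\|_2$. In the latter case we substitute (11). The coefficient of $e$ on the right is at most $18\sqrt{2M}\kappa\delta\le1/2$, and rearranging proves the claim. ∎

Theorem 1 is the case $F=\mathcal R$ and $\delta=\xi=0$. ∎

### B.2 Proof of Corollary 1

The objective $\mathcal R_\eta$ in (2) is real analytic and at least $\frac\eta2\|\theta\|_2^2$. Let $r_0=1+\max_{\|\theta\|_2\le R}\mathcal R_\eta$. The open set $\mathcal X=\{\mathcal R_\eta<r_0\}$ lies in the ball of radius $R_1=\sqrt{2r_0/\eta}$. Let $\beta\ge1$ bound the first three derivatives of $\mathcal R_\eta$ on the ball of radius $R_1+1$. Both $r_0$ and $\beta$ are ${\rm poly}(\mathsf P,R,1/\eta)$.

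A gradient step of size $\gamma\le1/(2\beta)$ from $\mathcal X$ decreases the objective by at least $\frac\gamma2\|\nabla\mathcal R_\eta\|_2^2$. The update thus maps $\mathcal X$ into itself, and its derivative is invertible. We use two published results:

- Bounded gradient descent iterates with this decrease property converge when the objective is analytic (Absil et al., 2005, Theorem 3.2).
- For a $C^1$ self-map of an open set with everywhere invertible derivative, the initial points that converge to a fixed point having an eigenvalue of modulus above one form a null set (Lee et al., 2019, Theorem 2).

For almost every $\theta_0$, the limit therefore has zero gradient and positive semidefinite Hessian. Theorem 1 gives the first claim.

The second method takes a gradient step with $\gamma=1/(2\beta)$ whenever $\|\nabla\mathcal R_\eta\|_2>\eta$. Otherwise, if the Hessian has an eigenvalue below $-\eta$, it moves a distance $\eta/\beta$ along the corresponding eigenvector, with the sign chosen to make the first-order change nonpositive. The two kinds of step decrease the objective by at least $\eta^2/(4\beta)$ and $\eta^3/(3\beta^2)$. The method therefore stops within $4r_0\beta^2/\eta^3$ steps. The same argument applies to the empirical objective. ∎

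### B.3 Proof of Theorem 2

Let $h=(\log\kappa_0)/j$ and $x_i=e^{ih}$ for $0\le i\le j$. Use $j+1$ noise levels with $\rho_k=1/x_k$ and $w_k=1$. Take $C=\sum_ix_iP_i$, with mutually orthogonal rank-one projections $P_i$ defined as follows.

- If $q=1$, let $N=j+1$ and $P_i=e_ie_i^\top\otimes e_1e_1^\top$.
- If $q=d^2$, divide $N=d(j+1)$ frames into blocks of $d$. Let $P_i$ project onto the matrix that equals $I_d$ on block $i$ and zero elsewhere. In terms of matrix units, $P_i=d^{-1}\sum_{a,b}E^{(i)}_{ab}\otimes E_{ba}$.

In both cases $P_i=q^{-1/2}\sum_{a=1}^qH_{ia}\otimes V_a$ for orthonormal families $(H_{ia})$ and $(V_a)$. We have $\kappa\le\kappa_0+1$ and
$$
2\mathcal E_0=\sum_{i,k}\frac{x_i^2}{x_i+x_k}\le(j+1)^2\kappa_0 .
$$

Let $\mathsf K_{ik}=2\sqrt{x_ix_k}/(x_i+x_k)$. The optimal maps satisfy $\sigma_kD_k^\star=\frac12\sum_i\sqrt{x_i}\,\mathsf K_{ik}P_i$. The matrix encoding $(\sigma_kD_k^\star)_k$ thus has $q(j+1)$ singular values that are at least $1/(2\sqrt q\|\mathsf K^{-1}\|_2)$. The matrix encoding $(\sigma_kD_k)_k$ has rank at most $M<q(j+1)$. By (3) and the Eckart–Young theorem,
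$$
2\mathcal E\ge\sum_k\sigma_k^2\|D_k-D_k^\star\|_{\rm F}^2\ge\frac1{4q\|\mathsf K^{-1}\|_2^2}.
$$
Cauchy's inversion formula gives $(\mathsf K^{-1})_{ik}=c_ic_k\mathsf K_{ik}$, where $c_i=\prod_{k\ne i}(x_i+x_k)/(x_i-x_k)$. Moreover,
$$
\log|c_i|\le2\sum_{k\ge1}\log\coth\frac{kh}2\le\frac2h\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}{2h}.
$$
Since $\mathsf K_{ik}\le1$, we get $\|\mathsf K^{-1}\|_2\le(j+1)e^{\pi^2/h}$. Dividing the two bounds proves the theorem. ∎

### B.4 Proof of Theorem 3

By Lemma 2 the points are bounded, and at a limit point $(\mathbf H,\mathbf V)$ is $0$-stationary for $\ell$. If either factor has rank below $M$, then Lemma 5(a) with $\zeta\to0$ gives $\mathcal E=0$. Assume from now on that both have rank $M$.

Use the coordinates $v_m=(\sqrt{w_k}\alpha_k\Sigma^{1/2}V_{m,k})_k$. Define self-adjoint operators $\Lambda H=H\Gamma$ on $\mathcal A$ and $S(V_k)_k=(S_kV_k)_k$ on $\mathcal V$. Define vectors $g=\Gamma\in\mathcal A$ and $b=(\sqrt{w_k}\Sigma^{1/2})_k\in\mathcal V$. Expanding the loss shows that its gradient is
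$$
G=\Lambda W+WS-gb^\top .
$$
Let $\mathcal U$ and $\mathcal U'$ be the column and row spaces of $W$. Stationarity says that $G$ vanishes on $\mathcal U'$ and $G^\top$ vanishes on $\mathcal U$.

Let $y_m$ be an orthonormal eigenbasis of the compression of $S$ to $\mathcal U'$, with eigenvalues $\tau_m>0$. The equation $Gy_m=0$ reads $(\Lambda+\tau_m)Wy_m=\langle b,y_m\rangle g$. The vectors $Wy_m$ form a basis of $\mathcal U$. So the $\tau_m$ are distinct and $\mathcal U=\operatorname{span}\{(\Lambda+\tau_m)^{-1}g\}$, which is the first claim. In the same way, $\mathcal U'=\operatorname{span}\{(S+a_m)^{-1}b\}$, where $a_m\ge0$ are the eigenvalues of the compression $\Lambda_{\mathcal U}$ of $\Lambda$ to $\mathcal U$. Set
$$
u(\lambda)=\prod_m\frac{a_m-\lambda}{\tau_m+\lambda},\qquad v(s)=\prod_m\frac{\tau_m-s}{a_m+s},\qquad W'=W^\star-u(\Lambda)W^\star v(S).
$$

We show that $W=W'$. By partial fractions, $\mathcal U=\operatorname{span}\{\Lambda^ig':i<M\}$ with $g'=\prod_m(\Lambda+\tau_m)^{-1}g$, and similarly for $\mathcal U'$. Since $u(\lambda)v(-\lambda)=1$, the function $(1-u(\lambda)v(s))/(\lambda+s)$ is a polynomial of degree below $M$ in each variable, divided by $\prod_m(\lambda+\tau_m)(s+a_m)$. Hence $W'\in\mathcal U\otimes\mathcal U'$.

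Next, $P_{\mathcal U}\Lambda^ig'=\Lambda_{\mathcal U}^ig'$ for $i\le M$, so the Cayley–Hamilton theorem gives $P_{\mathcal U}u(\Lambda)g=0$. The gradient at $W'$ equals $-u(\Lambda)g\,(v(S)b)^\top$, and is therefore orthogonal to $\mathcal U\otimes\mathcal U'$. Thus $W$ and $W'$ both minimize a strictly convex function on this subspace, and they coincide.

In terms of denoisers, $f_\theta(Y,k)=\hat X-u(\Gamma)\hat Xv(S_k)$. Subtracting the equation for $\hat X$ from both lines of (4) gives
$$
\hat X_m-\hat X=(a_mI-\Gamma)(\Gamma+\tau_mI)^{-1}(\hat X_{m-1}-\hat X)(\tau_mI-S_k)(S_k+a_mI)^{-1}.
$$
Iterating from $\hat X_0=0$ yields $\hat X_M=f_\theta(Y,k)$. ∎

### B.5 Proof of Theorem 4

Apply Lemma 3 on $[0,\bar\lambda]$ and set $\phi_i(k)=\psi_i(1/\rho_k)/\alpha_k$. The values then range over a subspace $\mathcal V_0$ of dimension at most $d^2j$. Formula (5) with $\mathcal U=\mathcal A$ gives a denoiser $f'\in\mathcal A\otimes\mathcal V_0$ with $\|f'-f^\star\|_{\mathcal L}\le\epsilon_j\|f^\star\|_{\mathcal L}$.

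Let $r=f-f^\star$. Pairing the gradients in $O$ and $\mathbf V$ with these variables gives
$$
\langle r,\Psi O\rangle_{\mathcal L}\le\eta\|O\|_{\rm F}-\eta'\|O\|_{\rm F}^2,\qquad\langle r,f_\theta\rangle_{\mathcal L}\le\tfrac14 .
$$
The left sides sum to $\langle f-f^\star,f\rangle_{\mathcal L}\ge-\frac14\|f^\star\|_{\mathcal L}^2$. Hence $\|O\|_{\rm F}\le\mathsf P$.

With $\Psi$ and $O$ held fixed, the loss is a quadratic function $F$ of $W$ that satisfies the assumptions of Lemma 2. Since $M>\dim\mathcal V_0$, we have $\varsigma_M(\mathbf V)=0$. Lemma 5(a) gives $\|\nabla F(W)\|_2\le\mathsf P\sqrt\eta$, and so $\langle r,f_\theta-f'\rangle_{\mathcal L}\le\mathsf P\sqrt\eta$. Writing $r=\Psi O+(f_\theta-f')+(f'-f^\star)$, we obtain
$$
\|r\|_{\mathcal L}^2\le-\eta'\|O\|_{\rm F}^2+\mathsf P\sqrt\eta+\tfrac12\|r\|_{\mathcal L}^2+\tfrac12\epsilon_j^2\|f^\star\|_{\mathcal L}^2 .
$$
Rearranging proves the theorem. ∎

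## C Omitted Proofs in Section 5

Put $h=e^{T/K}-1\le2T/K$, so that $w_k=h\rho_k$.

**Lemma 6.** *For any covariance with $\operatorname{tr}C\le nNd$ and any $\theta$, we have ${\rm KL}(\tilde P\,\|\,\hat P)\le\mathcal E+1/n$.*

*Proof.* Let $U_k^\star=\rho_kX+\mathcal B_{\rho_k}$ for an independent Brownian motion $\mathcal B$. This is a Markov chain with $t_0U^\star_{K+1}\sim\tilde P$. The pair $(X,\sigma_k^2U_k^\star/\alpha_k)$ has the law of $(X,Y_k)$. Given $U_k^\star$, the next increment is Gaussian with mean $w_kf^\star(\sigma_k^2U_k^\star/\alpha_k,k)$ and covariance $w_k(I+w_kC(I+\rho_kC)^{-1})$.

The eigenvalues of $w_kC(I+\rho_kC)^{-1}$ lie in $[0,h]$, and $x-\log(1+x)\le x^2/2$ for $x\ge0$. The chain rule and data processing give
$$
{\rm KL}(\tilde P\,\|\,\hat P)\le\tfrac14\rho_1^2\|C\|_{\rm F}^2+\mathcal E+\tfrac14NdKh^2\le\mathcal E+1/n. \qquad ∎
$$

*Proof of Theorem 5.* For any covariance with trace at most $nNd$, we have $\kappa\le e^T$, $\mathcal E_0\le e^T/n$, $\epsilon_j^2\le16e^{-9T}$ and $M\lesssim e^{3T}$. Also $\Upsilon\le e^{O(T)}$. For $c(L)$ large enough, it follows that
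$$
\kappa^2M\epsilon_j^2\mathcal E_0+\mathsf P\eta\lesssim1/n. \tag{12}
$$
Write the sample second moment as $\hat C=C^{1/2}(I+\Omega)C^{1/2}$, where $\Omega=\frac1n\sum_iz_iz_i^\top-I$ for standard Gaussians $z_i$. The empirical loss is
$$
F(W)=\frac12\sum_kw_k\Big(\operatorname{tr}\big[(\alpha_kD_k-I)\hat C(\alpha_kD_k-I)^\top\big]+\sigma_k^2\|D_k\|_{\rm F}^2\Big). \tag{13}
$$

*Part 1.* Let a bar denote orthogonal projection onto $\mathcal A\otimes\mathbb R^{d\times d}$. This projection is either the identity or the average over cyclic shifts. Hence $\bar C=C^{1/2}(I+\bar\Omega)C^{1/2}$, the projection of $\hat C$, is a covariance. Since $(\alpha_kD_k-I)^\top(\alpha_kD_k-I)$ lies in the algebra, (13) is exactly the population loss for $\bar C$.

By Markov's inequality, $\operatorname{tr}\bar C\le nNd$ with probability at least $1-1/n$. On this event Theorem 1, (12), Lemma 6 and Pinsker's inequality give
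$$
{\rm TV}(\mathsf N(0,\bar C+t_0I),\hat P)\lesssim n^{-1/2}.
$$
By data processing,
$$
{\rm TV}(\tilde P,\mathsf N(0,\bar C+t_0I))\le{\rm TV}(\mathsf N(0,I),\mathsf N(0,I+\bar\Omega))\le2\|\bar\Omega\|_{\rm F}.
$$
The last step is Pinsker's inequality if $\|\bar\Omega\|_{\rm F}\le1/2$, and is trivial otherwise. Each of the $pd^2$ orthonormal coordinates of $\bar\Omega$ has mean zero and variance at most $2/n$. So $\mathbb E\|\bar\Omega\|_{\rm F}\le\sqrt{2pd^2/n}$, which proves Part 1.

*Part 2.* We verify the assumptions of Proposition 1 for (13). We may assume that the claimed bound is below a small absolute constant. We use two standard estimates (Vershynin, 2018, Theorems 4.6.1 and 6.2.1), each valid with probability at least $1-2e^{-x}$:

- $\|\Omega\|_2\lesssim\sqrt{(Nd+x)/n}$, if $Nd+x\le n$.
- $|\operatorname{tr}(\Omega Q)|\lesssim\|Q\|_{\rm F}\sqrt{x/n}$ for a fixed matrix $Q$, if $x\le n$.

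The Hessian assumption holds with $\delta=\|\Omega\|_2$. Take $x=T$ and recall that $M\lesssim T^2$. For $c_0$ large, we get $\delta\le1/(52\kappa\sqrt M)$ with probability at least $1-1/n$.

For the gradient assumption, note that $\alpha_kD_k^\star-I=-(I+\rho_kC)^{-1}$ and that the population gradient vanishes at $W^\star$. So for $\Delta=(\Delta_k)_k$,
$$
\langle\nabla F(W^\star),\Delta\rangle=-\sum_kw_k\alpha_k\,b_k(\Delta_kC^{1/2}),\qquad b_k(D)=\operatorname{tr}\big[(I+\rho_kC)^{-1}C^{1/2}\Omega D^\top\big].
$$
We have $\|(I+\rho_kC)^{-1}C^{1/2}\|_2\le\rho_k^{-1/2}$. Apply the second estimate on $1/4$-nets of the unit spheres of $\mathcal A$ and $\mathbb R^{d\times d}$, and take a union bound over $k$. Since $\log(Kn)\lesssim T$, with probability at least $1-1/n$,
$$
|b_k(H\otimes V)|\lesssim\sqrt{\frac{p+d^2+T}{n\rho_k}}\;\|H\|_{\rm F}\|V\|_{\rm F}\qquad\text{for all }k,H,V .
$$
Because $C^{1/2}=\Gamma^{1/2}\otimes\Sigma^{1/2}$, the matrix encoding $(\sqrt{w_k}\alpha_k\Delta_kC^{1/2})_k$ has rank at most $\operatorname{rank}\Delta$. By (3), its Frobenius norm is at most $\|\Delta\|_{\mathcal L}$. Expand it in its singular value decomposition. For each rank-one term, apply the last display and the Cauchy–Schwarz inequality in $k$, using $\sum_kw_k/\rho_k=Kh\le2T$. This yields the gradient assumption with
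$$
\xi\lesssim\sqrt{T(p+d^2+T)/n}\lesssim T\sqrt{(p+d^2)/n}.
$$
Proposition 1 and (12) now give $\mathcal E\lesssim\kappa^2T^6(p+d^2)/n$ with probability at least $1-2/n$. Lemma 6 and Pinsker's inequality complete the proof. ∎
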